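# Convex Federated Learning over Orthosymmetric Model Sets: An Exchange Law between Digital and Analog Gradient Transmissions

Claude

*Autonomous unpublished manuscript*

**Abstract.** One analog transmission delivers the average of $K$ gradients, whereas one digital transmission delivers a single gradient. We determine how much this difference matters over a whole training run. Suppose that the local losses are convex with $\nu$-Hölder gradients, $0\le\nu\le1$. Suppose also that the model set is convex and invariant under sign changes of the coordinates, as ellipsoids and $\ell_p$ balls are. In a digital round, every device reports its scalar loss and one device uploads its gradient. We prove that the optimal number of deterministic digital rounds for accuracy $\varepsilon$ equals the optimal number of deterministic, noiseless analog rounds for accuracy $\varepsilon/K^{\nu}$, up to logarithmic factors and an additive $K$. For smooth losses, in high dimension and when the additive term is negligible, the analog gain is therefore $K^{1/2}$ on a Euclidean ball and $K^{1/3}$ on an $\ell_1$ ball. For strongly convex losses whose common Hessian bound has eigenvalues decaying as $m^{-s}$, the gain per constant-factor improvement is $K^{1/(s+2)}$. For smooth losses, the lower bound also covers randomized sampling in which unselected devices stay silent. Data-independent inclusion probabilities can be polynomially worse. Downlink cost and server computation are not counted.

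**Index Terms.** Federated learning (FL), digital communication, over-the-air computation (AirComp), device sampling, oracle complexity.

## I. Introduction

The uplink usually determines the latency of wireless FL. With orthogonal digital access, the parameter server (PS) pays separately for every gradient that it collects. With AirComp, the channel adds the gradients, and the latency of a round does not grow with the number $K$ of devices [2]. Analog transmission also has a proven advantage in one-shot mean estimation [3]. Its limits for optimization over a single link are studied in [4].

Yao et al. [1] compared the two schemes under common delay and power budgets. They found the digital scheme to be limited by bandwidth, and they optimized its inclusion probabilities. They also observed that these probabilities cannot follow the local data distributions. Their analysis concerns gradient descent with fixed sampling. It leaves open how much of the analog advantage survives when both the training algorithm and the device selection are optimized.

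Finite-sum optimization answers this question in one geometry. On a high-dimensional Euclidean ball, accelerated variance reduction uses about $\sqrt K$ times as many local gradients as an accelerated method uses aggregated ones [5], [6], and this is optimal [7]. Cutting-plane methods exploit low dimension. However, the bound of Ghadiri et al. [8] carries the full factor $K$ when every loss depends on all coordinates. Selection by gradient norm or local loss has been analyzed for gradient-type methods [9], [10].

Many learning problems have more structure than a Euclidean ball, because their curvature spectrum decays or their constraints promote sparsity. Spectral decay is known to help for quadratic losses [11], [12]. For a single convex function, non-Euclidean model sets are studied in [13], [14]. For $K$ general smooth convex losses on such sets, the best published guarantees that we know of either collect all $K$ gradients at each step or fall back on the Euclidean rate.

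This paper gives a single law for all of these geometries. Its contributions are as follows.

- **An exchange law.** For convex losses with $\nu$-Hölder gradients on any orthosymmetric convex set, we determine the deterministic digital and analog round complexities, up to logarithmic factors and an additive $K$. Giving up AirComp is equivalent to tightening the target from $\varepsilon$ to $\varepsilon/K^\nu$.
- **A selection rule.** The PS requests the gradient of the device whose reported loss most exceeds the PS's model of it. With this rule, $\tilde O(K)$ quantized uploads give either a descent step or $K$ nats of progress in locating the optimum. This guarantee holds on every compact convex model set.
- **Limits of random sampling.** For smooth losses, randomized sampling with silent unselected devices cannot beat the law. On model sets where the optimal digital overhead is $K^\beta$ with $\beta\le1/2$, data-independent sampling has overhead at least of order $K^{1-\beta}$.

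Section II sets up the comparison, and Section III collects assumptions and lemmas. Section IV states the law, Section V gives the selection rule, and Section VI concludes. The proofs are in the appendices.

*Notation:* $\|\cdot\|$ is the Euclidean norm, and $\mathrm{KL}$ is relative entropy in nats. The support function of $W$ is $\sigma_W(\theta)=\max_{w\in W}\langle\theta,w\rangle$. The letters $c$ and $C$ denote positive absolute constants. A tilde on $O$ or $\Theta$ hides logarithmic factors.

## II. System Model and Communication Framework

### A. Federated Learning Model

Device $k$ holds a loss $F_k:\mathbb R^d\to\mathbb R$. The PS wants to minimize

$$F(w)=\sum_{k=1}^K\alpha_kF_k(w),\qquad \alpha_k>0,\quad \sum_k\alpha_k=1,$$

over a known compact convex set $W$ of diameter at most $R$. Let $w^*$ be a minimizer and put $F^*=F(w^*)$. The optimality gap of an output $\hat w\in W$ is $F(\hat w)-F^*$. As in [1], the downlink is error-free and is not charged.

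### B. Uplink Transmission Methods

*1) Analog round:* The PS broadcasts a point $w$ and receives $F(w)$ and $\nabla F(w)$ exactly. This is AirComp with full participation, perfect channel knowledge and no noise. It takes $d+1$ channel uses.

*2) Digital round:* The PS broadcasts a point $w$, and every device reports $F_k(w)$. The PS then selects at most one device, which uploads $\nabla F_k(w)$.

Suppose that each scalar has $B$ bits, the spectral efficiency is $S$, and packets succeed with probability at least $P_s$. With retransmissions, a digital round takes at most $(d+K)B/(SP_s)$ channel uses on average. For $K\le d$, as in the experiments of [1], the reports at most double the airtime of an upload. Our protocol needs only logarithmic $B$, so round counts then compare airtimes up to this link-dependent factor.

### C. A Common Measure for Comparison

Let $U_K(\varepsilon)$ be the least number of digital rounds in which a deterministic PS can guarantee a gap of at most $\varepsilon$. The guarantee must hold for all losses satisfying Assumption 1 below, with $\alpha_k=1/K$.

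Let $A(\varepsilon)$ be the corresponding number of analog rounds. The class of losses is closed under averaging, so $A(\varepsilon)=U_1(\varepsilon)$.

Our upper bounds hold for arbitrary weights. Our lower bounds allow exact real messages, and they allow broadcasts and outputs anywhere in $\mathbb R^d$.

## III. Preliminaries

### A. Assumptions

*Assumption 1:* Each $F_k$ is convex on $\mathbb R^d$. For given $L>0$ and $\nu\in[0,1]$,

$$\|\nabla F_k(v)-\nabla F_k(w)\|\le L\|v-w\|^\nu .$$

The case $\nu=1$ is the smoothness assumption of [1]. For $\nu=0$ we allow nondifferentiable losses. Then $\nabla F_k$ is any subgradient, and any two subgradients differ by at most $L$. In all cases, convexity gives

$$0\le F_k(v)-F_k(w)-\langle\nabla F_k(w),v-w\rangle\le L\|v-w\|^{1+\nu}.\tag{1}$$

*Assumption 2:* After a translation and a rotation, $W$ is *orthosymmetric*: it is invariant under changing the sign of any coordinate.

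No similarity between the local datasets is assumed. For $0<\varepsilon\le\Gamma$, we write

$$\Gamma=LR^{1+\nu},\qquad \Lambda=\ln(eKd\,\Gamma/\varepsilon).$$

Let $b_m$ be the largest radius of an $m$-dimensional ball contained in an $m$-dimensional orthogonal projection of $W$. Put $b_m=0$ for $m>d$. Define

$$\mathcal N(\varepsilon)=\min\left\{m\ge1:\ L\,b_m^{1+\nu}\le\varepsilon\, m^{(1+3\nu)/2}\right\}.\tag{2}$$

Then $\mathcal N\le d+1$. Since $b_m$ is nonincreasing,

$$\mathcal N(\varepsilon)\le\lceil t^2\rceil\,\mathcal N(t\varepsilon)\qquad\text{for all } t\ge1.\tag{3}$$

### B. Preliminary Lemmas

The first lemma is a standard form of Grünbaum's inequality [15].

**Lemma 1.** Let $u$ have a log-concave density, and let $g$ be concave and integrable. Then $\Pr\{g(u)\ge\mathbb E g(u)\}\ge1/e$.

We call $p_0$ an *$(n,\delta)$-prior* for $W$ if the following two conditions hold.

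- It is a positive log-concave density on $\mathbb R^d$ with all exponential moments finite.
- For each $w\in W$, some Gaussian $\pi$ with mean $w$ and covariance at most $\delta^2I$ satisfies $\mathrm{KL}(\pi\|p_0)\le n$.

An *$r$-net* is a subset of $W$ that comes within distance $r$ of every point of $W$.

**Lemma 2.** Suppose that $W$ has an $r$-net of size at most $e^n$, where $n\ge1$ and $0<r\le R$. Then $W$ has a $(7n,\ \ell r/\sqrt n)$-prior, where $\ell=2\lceil\log_2(R/r)\rceil+4$.

**Lemma 3.** Under Assumption 2, let $b>0$ and $b\ge b_m$. Then $W$ has a $Cb\sqrt{\ln(ed)}$-net of size at most $[d(1+2R/b)]^{2m}$.

*Proof:* The three lemmas are proved in Appendix A. $\square$

## IV. Comparison with Convergence Analysis

### A. The Exchange Law

**Theorem 1 (Round Complexity).** Under Assumptions 1 and 2, for all $K,d\ge1$ and $0<\varepsilon\le\Gamma$,

$$c\,\mathcal N(\varepsilon/K^\nu)\ \le\ K+U_K(\varepsilon)\ \le\ C\left[\Lambda^2K+\Lambda^6\,\mathcal N(\varepsilon/K^\nu)\right].$$

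The lower bound does not need Assumption 2. If $\|\nabla F_k\|\le\gamma$ on $W$, the upper bound is attained with $B=O(\Lambda+\ln(1+\gamma R/\varepsilon))$ bits per scalar.

*Proof:* See Appendix C. $\square$

**Corollary 1 (Digital versus Analog).** Under the same assumptions, the quantities

$$K+U_K(\varepsilon)\qquad\text{and}\qquad K+A(\varepsilon/K^\nu)$$

are within a factor $C\Lambda^6$ of each other.

*Proof:* Apply Theorem 1 to $K$ devices at accuracy $\varepsilon$, and to one device at accuracy $\varepsilon/K^\nu$. Both quantities lie between $c$ and $C\Lambda^6$ times $K+\mathcal N(\varepsilon/K^\nu)$. $\square$

*Remark 1:* The number of devices enters through the accuracy. The faster analog training converges, the less it gains over digital training. For nonsmooth losses ($\nu=0$), it saves only logarithmic factors and the additive $K$.

### B. Random Device Sampling

Call a protocol *silent* if only the selected device transmits, sending its loss and its gradient. Selection may be random and may depend on everything received so far. A round with several selected devices counts as several uploads. The digital scheme of [1] is of this kind, since quantization and packet loss can be simulated from exact uploads.

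**Theorem 2 (Randomized Sampling).** Let $\nu=1$, let $\alpha_k=1/K$, and let $W$ be any compact convex set. Suppose that, on every instance satisfying Assumption 1, a randomized silent protocol has expected gap at most $\varepsilon$ and uses at most $T$ uploads in expectation. Then

$$K+T\ge c\,\mathcal N(\varepsilon/K).$$

If the list of uploading devices is drawn independently of the losses, then also

$$K+T\ge c\,K\,\mathcal N(K\varepsilon).$$

*Proof:* See Appendix D. $\square$

The case $K=1$ shows that randomization improves the analog complexity of smooth losses on orthosymmetric sets by at most logarithmic factors.

### C. Impact of the Model Set

For an ellipsoid, $b_m$ is the $m$-th largest semi-axis, by the Courant–Fischer theorem.

For the unit $\ell_1$ ball and $m\le d$, we have $b_m=\tilde\Theta(m^{-1/2})$. A coordinate projection gives the lower bound. For the upper bound, let $\xi$ be standard Gaussian in the range of the projection. Then $b_m\mathbb E\|\xi\|\le\mathbb E\|\xi\|_\infty\le\sqrt{2\ln(2d)}$.

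Table I follows from these values.

**Table I. Comparison for smooth losses, up to logarithmic factors, when $CK\le\mathcal N(\varepsilon/K)\le d$**

| Model set | Analog rounds | Optimal digital overhead | Overhead of data-independent sampling |
|---|---|---|---|
| Euclidean ball | $(LR^2/\varepsilon)^{1/2}$ | $K^{1/2}$ | at least $K^{1/2}$ |
| $\ell_1$ ball | $(LR^2/\varepsilon)^{1/3}$ | $K^{1/3}$ | at least $K^{2/3}$ |
| Ellipsoid with semi-axes $\propto m^{-a}$, where $\beta=\frac1{2+2a}$ | $(LR^2/\varepsilon)^{\beta}$ | $K^{\beta}$ | at least $K^{1-\beta}$ |

*Remark 2:* The last two columns agree on the Euclidean ball. In the other rows (with $a>0$), no choice of fixed inclusion probabilities approaches the optimum. Part of the digital disadvantage therefore comes from the sampling rule, and can be removed without changing the access method.

### D. Impact of the Curvature Spectrum

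We now turn to the unconstrained, strongly convex setting of [1]. Suppose that each $F_k-\frac\mu2\|\cdot\|^2$ is convex and 1-smooth in the norm $\sqrt{w^THw}$. For twice differentiable losses, this means $\mu I\preceq\nabla^2F_k\preceq\mu I+H$.

Let $H\succ0$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, and put $\lambda_m=0$ for $m>d$. Define

$$m_K=\min\{m\ge1:\ K\lambda_m\le\mu m^2\}.$$

**Corollary 2.** Suppose that the PS knows a point $w_0$ with $\|w_0-w^*\|\le D$. Then a gap of $\mu D^2/8$, which halves the distance bound, is reached in

$$O\!\left((K+m_K)\ln^3\big(2Kd(1+\lambda_1/\mu)\big)\right)$$

digital rounds. The PS does not need the eigenvectors of $H$.

Conversely, with equal weights, this gap requires at least $c\,m_K-K$ rounds. The lower bound holds for deterministic protocols and, in expectation, for randomized silent protocols.

*Proof:* See Appendix E. $\square$

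*Remark 3:* Restarting gives linear convergence with no error floor. Digital training at strong convexity $\mu$ thus behaves like analog training at $\mu/K$. If $\lambda_m=\lambda_1m^{-s}$ and $m_K\le d$, then $m_K=\lceil(K\lambda_1/\mu)^{1/(s+2)}\rceil$. When the additive term is negligible, the analog gain is $\tilde\Theta(K^{1/(s+2)})$. The losses need not be quadratic.

## V. Device Sampling Optimization

The protocol keeps a current model $x\in W$ and a log-concave density $p$ that locates $w^*$. It combines several known ideas: one cutting-plane model per device [16], queries at convex combinations as in accelerated level methods [17], and Gibbs densities [18]. The new ingredient is the selection rule, with its bound on the number of uploads in Lemma 4.

Fix an $(n,\delta)$-prior $p_0$ and a step parameter $\tau\in(0,1]$. Put

$$M=\left\lceil4K\big(3+\ln(48\Gamma/\varepsilon)\big)\right\rceil,\qquad e_0=\frac{\tau\varepsilon}{32},\qquad e_1=\frac{\varepsilon}{16(R+\delta\sqrt d)}.$$

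A received loss $\hat F_k$ may have error up to $e_0$. A received gradient $\hat g_k$ may have Euclidean error up to $e_1$.

### A. The Selection Step

The step takes $x$, $p$ and a gap parameter $G$. It works with the convex functions

$$h_k(u)=\alpha_k\left[G+\frac{F_k(x+\tau(u-x))-F_k(x)}{\tau}\right],\qquad h=\sum_kh_k.\tag{4}$$

First, every device uploads its gradient at $x$, which takes $K$ rounds. The PS forms the models

$$\psi_k(u)=\alpha_k[G+\langle\hat g_k,u-x\rangle],\qquad \psi=\sum_k\psi_k.$$

For the current $\psi$, define

$$\Phi(\eta,\theta)=-\ln\mathbb E_{u\sim p}\exp\big(-\eta\psi(u)-\langle\theta,u\rangle+\sigma_W(\theta)\big).$$

With $\bar\eta=4K/G$, the PS repeats the following operations.

1) *Tilting:* Maximize $\Phi(\eta,\theta)+K\ln(\eta/\bar\eta)$ over $0<\eta\le\bar\eta$ and $\theta\in\mathbb R^d$. At a maximizer, form the probability density
$$\tilde p(u)=p(u)\exp\big(\Phi-\eta\psi(u)-\langle\theta,u\rangle+\sigma_W(\theta)\big).\tag{5}$$
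If $\Phi\ge K$, set $p\leftarrow\tilde p$ and end the step with a *localization*.

2) *Reporting:* Let $z$ be the mean of $\tilde p$, and broadcast $y=x+\tau(z-x)$. From the reports, compute
$$\hat h_k=\alpha_k\big[G+(\hat F_k(y)-\hat F_k(x))/\tau\big].$$
If $\sum_k\hat h_k\le G/2$, set $x\leftarrow y$ and end the step with a *descent*.

3) *Uploading:* Select a device $k$ that maximizes
$$\hat h_k-\mathbb E_{\tilde p}\psi_k.\tag{6}$$
Receive its gradient $\hat g_k$ at $y$, and replace $\psi_k(u)$ by $\max\{\psi_k(u),\ \hat h_k+\alpha_k\langle\hat g_k,u-z\rangle\}$.

**Lemma 4.** Suppose that $\varepsilon/4<G\le\Gamma/2$ and $F(x)-F^*\le4G$. Suppose that $p$ is positive and log-concave, with all exponential moments finite. Then the step is well defined, broadcasts only points of $W$, and ends within $M$ rounds.

*Proof:* See Appendix B. $\square$

### B. The Training Protocol

The PS first collects all gradients at an arbitrary $w_0\in W$. It lets $x$ minimize $\langle\sum_k\alpha_k\hat g_k,\cdot\rangle$ over $W$.

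It then runs phases with $G=\Gamma/2,\Gamma/4,\dots$, for as long as $4G>\varepsilon$. A phase resets $p$ to $p_0$ and repeats the selection step until $\lfloor n/K\rfloor+1$ localizations have occurred. The output is the final $x$.

**Theorem 3 (Loss-Aware Selection).** Let Assumption 1 hold, and let $W$ be any compact convex set with an $(n,\delta)$-prior. Suppose that

$$L\tau^\nu\big(4\delta^2\ln(2M)\big)^{(1+\nu)/2}\le\varepsilon/8.\tag{7}$$

Then the protocol reaches a gap of at most $\varepsilon$ within $O(\Lambda^2(K/\tau+n))$ digital rounds.

*Proof:* See Appendix B. $\square$

*Remark 4:* The factor $K$ multiplies the number $1/\tau$ of descents, but not the localization cost $n$. Balancing the two gives $\tau\approx K/n$. The factor $\tau^\nu$ in (7) then produces the $K^\nu$ of the exchange law.

## VI. Conclusion

For convex losses on orthosymmetric model sets, replacing ideal analog aggregation by digital uploads with scalar reports amounts to changing the accuracy from $\varepsilon$ to $\varepsilon/K^\nu$. The equivalence holds up to logarithmic factors and an additive $K$. For smooth losses, fixed inclusion probabilities can miss this rate by a power of $K$.

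These results concern protocols that exchange losses and gradients. They do not bound protocols with arbitrary local computation and arbitrary messages. The lower bounds also leave open randomized protocols that collect reports from all devices. We have not bounded the cost of the integrals computed by the PS, and we make no claim about practical running time. Whether the exchange law holds on every convex model set remains open.

## Appendix A. Proofs of Lemmas 1–3

*Lemma 1.* Put $X=g(u)$ and $S(t)=\Pr\{X\ge t\}$. The set $\{(u,t):g(u)\ge t\}$ is convex, so $S$ is log-concave by Prékopa's theorem on marginals [19]. Also $\Pr\{S(X)\le s\}\le s$ for $s\in[0,1]$, which gives $\mathbb E\ln S(X)\ge-1$. Jensen's inequality yields $\ln S(\mathbb EX)\ge-1$.

*Lemma 2.* The proof iterates Maurey's sampling argument [20]. The estimate is closely related to the geometric lemma of Milman and Szarek [21].

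Let $\mathcal S$ be the net, let $\mathcal C=\operatorname{conv}\mathcal S$, and let $Q(w)$ be a net point nearest to $w$. Put $J=\lceil\log_2(R/r)\rceil$. Let $\mathcal A$ consist of two kinds of vectors:

- all $\bar s-Q(\bar s)$, where $\bar s$ is an average of four net points;
- all $r(s-s')/\|s-s'\|$, where $s\ne s'$ are net points.

Then $0\in\mathcal A$ and $|\mathcal A|\le e^{5n}$. Every element of $\mathcal A$ has norm at most $r$. We claim that

$$v-Q(v)\in\ell\operatorname{conv}\mathcal A\qquad\text{for all }v\in\mathcal C.\tag{8}$$

Let $X_0$ be a random net point with mean $v$. Let $\bar X_j$ be the average of four independent copies of $X_j$, and set $X_{j+1}=Q(\bar X_j)$. Then

$$\mathbb EX_j-\mathbb EX_{j+1}\in\operatorname{conv}\mathcal A.$$

The deviations $s_j=(\mathbb E\|X_j-\mathbb EX_j\|^2)^{1/2}$ satisfy $s_0\le R$ and $s_{j+1}\le s_j/2+r$. Hence $s_J\le3r$, and

$$\mathbb E\|X_J-Q(v)\|\le3r+Jr+r.$$

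Using the second kind of vector, we get $\mathbb EX_J-Q(v)\in(J+4)\operatorname{conv}\mathcal A$. Adding the $J$ increments proves (8).

Now take $\delta=\ell r/\sqrt n$ and

$$p_0(u)=Z^{-1}\exp\big(-\operatorname{dist}(u,\mathcal C)^2/(2\delta^2)\big).$$

This density is positive and log-concave, and it has Gaussian tails. Given $u$, let $v$ be its nearest point in $\mathcal C$ and put $s=Q(v)$. By (8),

$$\|u-v\|^2\ge\|u-s\|^2-2\ell\max_{a\in\mathcal A}\langle u-s,a\rangle.$$

Summing over all $s$ and $a$ and integrating gives

$$Z\le(2\pi\delta^2)^{d/2}\,e^{6n}\,e^{\ell^2r^2/(2\delta^2)}=(2\pi\delta^2)^{d/2}e^{6.5n}.$$

For $w\in W$, the Gaussian with mean $w$ and covariance $\delta^2I$ has $\mathbb E\operatorname{dist}(u,\mathcal C)^2\le r^2+d\delta^2$. Its divergence from $p_0$ is therefore at most $r^2/(2\delta^2)+6.5n\le7n$.

*Lemma 3.* Kashin's theorem [22] states that, for an absolute $c_0>0$, every $\mathbb R^j$ has a subspace of dimension $\lfloor j/2\rfloor$ on which $\|y\|_1\ge c_0\sqrt j\|y\|$. Equivalently, the projection of $[-1,1]^j$ onto this subspace contains a ball of radius $c_0\sqrt j$.

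Let $w\in W$, and let $w_{(j)}$ be its $j$-th largest absolute coordinate. By orthosymmetry and convexity, $W$ contains a $j$-dimensional cube of half-side $w_{(j)}$. Thus

$$w_{(j)}\le b/(c_0\sqrt j)\qquad\text{for } j>2m.$$

Zeroing all but the $\min\{2m,d\}$ largest coordinates keeps $w$ in $W$, and moves it by at most $b\sqrt{\ln(ed)}/c_0$. There are at most $d^{2m}$ possible supports. By volume comparison, each corresponding section of $W$ has a $b$-net of size at most $(1+2R/b)^{2m}$. The union of these nets proves the lemma.

## Appendix B. Proofs of Lemma 4 and Theorem 3

### A. Proof of Lemma 4

*Existence of the tilt.* The model $\psi$ is convex and Lipschitz. So $\Phi$ is finite and continuous on $[0,\bar\eta]\times\mathbb R^d$, and $\tilde p$ inherits the assumed properties of $p$.

Since $p$ has full support and $W$ is bounded, $\Phi\to-\infty$ as $\|\theta\|\to\infty$, uniformly in $\eta$. The term $K\ln\eta$ excludes $\eta\to0$. A maximizer therefore exists.

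Optimality in $\theta$ gives $z\in\partial\sigma_W(\theta)$, that is,

$$z\in W,\qquad\langle\theta,z\rangle=\sigma_W(\theta).\tag{9}$$

In particular, $y\in W$.

*The selected device has a large score.* Suppose that operation 3 is reached. Then $\Phi<K$ and $\sum_k\hat h_k>G/2$. There are two cases.

- If $\eta<\bar\eta$, optimality in $\eta$ gives $\mathbb E_{\tilde p}\psi=-K/\eta$.
- If $\eta=\bar\eta$, then (5) and (9) give $0\le\mathrm{KL}(\tilde p\|p)=\Phi-\eta\mathbb E_{\tilde p}\psi$. Hence $\mathbb E_{\tilde p}\psi<K/\eta=G/4$.

In both cases the scores (6) sum to at least $K/\eta$. The selected device thus has score at least $1/\eta$.

*Each upload raises a potential.* Let $\Psi$ be the maximum value in operation 1. For the selected device, put

$$g(u)=\hat h_k+\alpha_k\langle\hat g_k,u-z\rangle-\psi_k(u).$$

This function is concave. Since $z$ is the mean of $\tilde p$, the mean of $g$ is exactly the score (6). By Lemma 1, $g\ge1/\eta$ with $\tilde p$-probability at least $1/e$.

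The upload adds $\max\{g,0\}$ to $\psi$. At the same $(\eta,\theta)$, it therefore raises $\Phi$ by

$$-\ln\mathbb E_{\tilde p}e^{-\eta\max\{g,0\}}\ \ge\ -\ln\big(1-e^{-1}(1-e^{-1})\big)\ >\ \tfrac14.$$

So $\Psi$ also rises by at least $1/4$.

*Range of the potential.* Initially $\psi$ is affine. By (1), for $w\in W$,

$$\psi(w)\ge G+F(w)-F(x)-\Gamma-e_1R\ge-4G-\Gamma\ge-3\Gamma.$$

The choice $\eta=K/(3\Gamma)$ and $\theta=-\eta\nabla\psi$ gives $\Phi=\eta\min_W\psi\ge-K$. Thus, initially,

$$\Psi\ge-K-K\ln(12\Gamma/G)\ge-K-K\ln(48\Gamma/\varepsilon).$$

Whenever operation 2 is reached, $\Psi\le\Phi<K$. It is therefore reached at most $1+4K(2+\ln(48\Gamma/\varepsilon))$ times. Together with the first $K$ rounds, this is at most $M$.

### B. Proof of Theorem 3

By (1) and convexity, the initial model satisfies $F(x)-F^*\le\Gamma+e_1R\le2\Gamma$. We show that a phase starting with gap at most $4G$ ends with gap at most $2G$. Since $G>\varepsilon/4$,

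$$2e_0/\tau\le G/4,\qquad e_1(R+\delta\sqrt d)\le G/4.\tag{10}$$

*Descents.* At a descent, $h(z)\le G/2+2e_0/\tau\le3G/4$. By (4), $F(y)\le F(x)-\tau G/4$. Thus $F(x)$ never increases, and a phase has at most $16/\tau$ descents.

*Localizations.* Let $\pi$ be the Gaussian that the prior provides for $w^*$. Write a sample from it as $w^*+\xi$. This Gaussian is used only in the analysis, so the models do not depend on $\xi$. We claim that

$$F(x)-F^*\ge2G\quad\Longrightarrow\quad\mathbb E_\pi\psi\le0.\tag{11}$$

Each affine piece of $\psi_k$ approximates an exact tangent $t\le h_k$ taken at a point of $W$. At $w^*+\xi$, the approximation error is at most

$$\alpha_k[2e_0/\tau+e_1(R+\|\xi\|)].$$

Consider the affine function

$$\xi\mapsto t(w^*+\xi)-h_k(w^*)-\langle\nabla h_k(w^*),\xi\rangle.$$

It depends on $\xi$ only through $\langle v_t,\xi\rangle$, for some unit vector $v_t$. We may therefore evaluate it at $\langle v_t,\xi\rangle v_t$ instead of at $\xi$. At that point, $t\le h_k$, (1) and (4) bound it by

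$$\alpha_kL\tau^\nu|\langle v_t,\xi\rangle|^{1+\nu}.$$

There are at most $M$ pieces. Each satisfies $\mathbb E\exp(\langle v_t,\xi\rangle^2/(4\delta^2))\le\sqrt2$, so Jensen's inequality gives

$$\mathbb E\max_t\langle v_t,\xi\rangle^2\le4\delta^2\ln(2M).$$

Take the maximum over the pieces, take expectations, and sum over $k$. With (7) and (10), we obtain

$$\mathbb E_\pi\psi\le h(w^*)+L\tau^\nu\big(4\delta^2\ln(2M)\big)^{(1+\nu)/2}+\frac G2\le h(w^*)+G.$$

Convexity gives $h(w^*)\le G+F^*-F(x)$. This proves (11).

If a localization occurs while $F(x)-F^*\ge2G$, then (5) and (11) give

$$\mathrm{KL}(\pi\|\tilde p)=\mathrm{KL}(\pi\|p)-\Phi+\eta\mathbb E_\pi\psi+\langle\theta,w^*\rangle-\sigma_W(\theta)\le\mathrm{KL}(\pi\|p)-K.$$

The divergence starts at most $n$ and stays nonnegative. This cannot happen $\lfloor n/K\rfloor+1$ times. Hence the gap is below $2G$ when the phase ends.

*Total cost.* By Lemma 4, a phase takes at most $M(16/\tau+n/K+1)$ rounds. There are $O(\Lambda)$ phases, and $M=O(K\Lambda)$. The last phase has $2G\le\varepsilon$, which completes the proof.

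## Appendix C. Proof of Theorem 1

### A. Upper Bound

Let $m=\mathcal N(\varepsilon/K^\nu)$, and define $b$ by

$$L(K/m)^\nu(b/\sqrt m)^{1+\nu}=\varepsilon.$$

Then $b\ge b_m$ and $R/b\le K\Gamma/\varepsilon$. Lemma 3 gives an $r$-net with $r=\min\{R,\ Cb\sqrt{\ln(ed)}\}$ and size $e^{O(m\Lambda)}$.

Apply Lemma 2 with $n=C'm\Lambda^4$. Both $\ell$ and $\ln(2M)$ are $O(\Lambda)$. A sufficiently large absolute constant $C'$ therefore gives a $(7n,\delta)$-prior with

$$2\delta\sqrt{\ln(2M)}\le b/(8\sqrt m).$$

Condition (7) now holds with $\tau=\min\{1,K/m\}$. Theorem 3 gives $O(\Lambda^2K+\Lambda^6m)$ rounds.

The protocol uses only differences of losses. Devices may thus report $F_k(w)-F_k(w_0)$, which lies in $[-\gamma R,\gamma R]$. Gradient coordinates lie in $[-\gamma,\gamma]$. Since $\tau\ge1/(d+1)$ and $\delta\le\ell R$, uniform quantization with the stated number of bits meets the tolerances $e_0$ and $e_1$.

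### B. Lower Bound

We give each device a smoothed chain of the type used in [13], and use a resisting oracle [23].

Let $m=\mathcal N(64\varepsilon/K^\nu)-1$. If $m<2K$, the claim follows from (3). Otherwise, put

$$q=\left\lfloor\frac m{2K}\right\rfloor,\qquad a=\frac{b_m}{\sqrt m},\qquad \varsigma=\frac a{8q},\qquad T=\left\lfloor\frac m8\right\rfloor.$$

Then $m/4\le Kq\le m/2$. On $\mathbb R^q$, define

$$\phi(u)=\max\Big\{0,\ \max_{1\le j\le q}(a-u_j-4j\varsigma)\Big\},\qquad f(u)=\min_v\Big\{\phi(v)+\frac{\|u-v\|^2}{2\varsigma}\Big\}.$$

The function $\phi$ is convex and 1-Lipschitz, and $f$ is its Moreau envelope. We use three properties of $f$.

1. It is convex, and
$$\|\nabla f(u)-\nabla f(u')\|\le\min\{2,\|u-u'\|/\varsigma\}\le2(\|u-u'\|/\varsigma)^\nu.$$
2. It satisfies $\max\{0,\phi-\varsigma/2\}\le f\le\phi$. Hence $f(a,\dots,a)=0$, and $f(u)\ge a/4$ whenever $u_q=0$.
3. If $u_j=0$ for all $j>t$, then $\partial_jf(u)=0$ for all $j>t+1$. Indeed, $\nabla f(u)$ is a subgradient of $\phi$ at a point within distance $\varsigma$ of $u$. At that point, piece $t+1$ strictly exceeds every later piece.

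Let $P$ project onto an $m$-dimensional subspace $E$, where $PW$ contains a ball of radius $b_m$ with center $o$. Write $u(w)=Pw-o$. For $Kq$ orthonormal vectors $v_{k,j}\in E$, set

$$F_k(w)=\frac{L\varsigma^\nu}2\,f\big(\langle v_{k,1},u(w)\rangle,\dots,\langle v_{k,q},u(w)\rangle\big).$$

Assumption 1 holds by property 1. Also $F^*=0$, because $\|a\sum_{k,j}v_{k,j}\|\le b_m$.

We choose the vectors while the protocol runs. At the $j$-th upload of device $k$, for $j\le q$, choose $v_{k,j}$ orthogonal to all earlier vectors and to $u(w)$ for every point $w$ broadcast so far. After $T$ rounds, choose the remaining vectors in the same way, treating the output as one more broadcast. Each choice has at most $T+Kq<m$ linear constraints, so it is possible.

Every loss report depends only on vectors already chosen. By property 3, so does every uploaded gradient. All answers are therefore consistent with the final instance.

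Since $T\le Kq/2$, at least half of the devices upload fewer than $q$ times. Property 2 and $\varsigma\ge aK/(4m)$ give

$$F(\hat w)-F^*\ge\frac{L\varsigma^\nu a}{16}\ge\frac{K^\nu L\,b_m^{1+\nu}}{64\,m^{(1+3\nu)/2}}>\varepsilon.$$

Thus $U_K(\varepsilon)\ge(m+1)/8$, and (3) completes the proof.

## Appendix D. Proof of Theorem 2

The use of a nearly square Gaussian matrix, conditioned on the past queries, follows Braverman et al. [24].

### A. One Device

Let $q\ge12$ and $t=\lfloor q/4\rfloor$. Let $X$ be a $q\times(q+2)$ standard Gaussian matrix. Fix a unit vector $y_0\in\mathbb R^q$, and put

$$f(u)=\|Xu-y_0\|^2.$$

We claim that, for any adaptive sequence of $t$ value-and-gradient queries,

$$\Pr\{f(u)\ge1/(40q)\text{ at all }t\text{ queries}\}\ge7/8.\tag{12}$$

We reveal more than the queries ask for. Start with $V_0=\{0\}$ and $Y_0=\operatorname{span}(y_0)$. After $j$ queries, we reveal $X$ on a $j$-dimensional space $V_j$ containing those queries. We also reveal $X^T$ on $Y_j=Y_0+XV_j$. These data determine all the answers so far. By induction and rotational invariance, the block of $X$ from $V_j^\perp$ to $Y_j^\perp$ is conditionally standard Gaussian.

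For the next query, choose a unit vector $v\perp V_j$ such that $V_{j+1}=V_j+\operatorname{span}(v)$ contains it. Let $g$ be the projection of $Xv$ onto $Y_j^\perp$. It is standard Gaussian in dimension $q-j-1$, and

$$X^Tg=\|g\|^2v+\|g\|g'.$$

Here $g'$ is an independent standard Gaussian in $V_{j+1}^\perp$, which has dimension $q-j+1$.

Define

$$\zeta_j=\langle X^Ty_j,v\rangle,\qquad y_{j+1}=y_j-\zeta_j\,g/\|g\|^2.$$

Inductively, $y_j\in Y_j$, $\langle y_j,y_0\rangle=1$ and $X^Ty_j\perp V_j$. Put $s_j=\|X^Ty_j\|^2$, so that $\zeta_j^2\le s_j$. Since $\mathbb E\|g\|^{-2}=1/(q-j-3)$, conditioning on the past gives

$$\mathbb E[s_{j+1}\mid\text{past}]=s_j+\frac{4\zeta_j^2}{q-j-3},\qquad \mathbb E[\|y_{j+1}\|^2\mid\text{past}]=\|y_j\|^2+\frac{\zeta_j^2}{q-j-3}.$$

For $j<t$, we have $q-j-3\ge q/2$. Hence $\mathbb Es_j\le e^2(q+2)$, and

$$\mathbb E\|y_t\|^2\le1+e^2(q+2)/2\le5q.$$

Every $u\in V_t$ satisfies $\langle y_t,y_0-Xu\rangle=1$, so $f(u)\ge\|y_t\|^{-2}$. Markov's inequality proves (12).

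Let $u^\circ$ be the minimum-norm zero of $f$. The inverse Wishart mean gives $\mathbb E\|u^\circ\|^2=1$, and the operator norm satisfies $\mathbb E\|X\|^2=O(q)$. Call $X$ *good* if $\|X\|^2\le C_1q$ and $\|u^\circ\|^2\le C_1$. For a suitable absolute constant $C_1$, this event has probability at least $7/8$.

### B. All Devices

Let $m=\mathcal N(160C_1^2\varepsilon/K)-1$. By (3), we may assume that $m\ge14K$. Put $q=\lfloor m/K\rfloor-2$. Then $q\ge12$ and $t\ge m/(8K)$.

Take $E$ and $u(w)$ as in Appendix C. Choose $K$ orthogonal blocks of dimension $q+2$ in $E$, and let $u_k(w)$ be the $k$-th block of $u(w)$. Draw independent matrices $X_k$, and put $a^2=b_m^2/(KC_1)$. If $X_k$ is good, set

$$F_k(w)=\frac{La^2}{2C_1q}\,\big\|X_ku_k(w)/a-y_0\big\|^2.$$

Otherwise set $F_k=0$. Every such instance satisfies Assumption 1 and has $F^*=0$.

Fix $k$, and consider the run in which device $k$ uses $X_k$ whether or not it is good. The other devices and the random seed are independent of $X_k$. Apply (12) to the first $t$ queries to device $k$. If there are fewer than $t$, append the output and then pad arbitrarily. This run agrees with the actual run whenever $X_k$ is good.

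Let $t_k$ count the uploads of device $k$ in the actual run. We have shown that

$$\Pr\Big\{F_k(\hat w)\ge\frac{La^2}{80C_1q^2}\Big\}\ge\frac34-\Pr\{t_k\ge t\}.$$

If $T\le Kt/4$, then $\sum_k\Pr\{t_k\ge t\}\le K/4$. It follows that

$$\mathbb EF(\hat w)\ge\frac{La^2}{160C_1q^2}\ge\frac{KLb_m^2}{160C_1^2m^2}>\varepsilon.$$

Thus $T>Kt/4\ge m/32$. Together with (3), this proves the first statement.

For the second statement, some fixed device has at most $T/K$ uploads in expectation, whatever the losses are. Give it an arbitrary admissible loss, and give all other devices the zero loss. The protocol then minimizes that loss with expected gap at most $K\varepsilon$. The first statement, applied to one device, gives $1+T/K\ge c\,\mathcal N(K\varepsilon)$.

## Appendix E. Proof of Corollary 2

*Upper bound.* Let $W$ be the ball of radius $D$ about $w_0$, and let $\varepsilon=\mu D^2/8$. In the coordinates $(H+\mu I)^{1/2}w$, Assumption 1 holds with $L=\nu=1$ and $R=2D\sqrt{\lambda_1+\mu}$. Put

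$$m=m_K,\qquad\tau=\min\{1,K/m\},\qquad\bar\lambda=\mu(1+m^2/K),\qquad s^2=\frac{D^2}{512\,m\ln(2M)}.$$

In the original coordinates, let $p_0$ be Gaussian with mean $w_0$ and covariance $s^2I$. For $w\in W$, let $\pi$ be the Gaussian with mean $w$ and variance

$$s^2\min\{1,\ \bar\lambda/(\lambda_i+\mu)\}$$

along the $i$-th eigenvector of $H$. Fewer than $m$ of these variances differ from $s^2$. Therefore

$$\mathrm{KL}(\pi\|p_0)\le\frac{D^2}{2s^2}+\frac m2\ln(1+\lambda_1/\mu)=O(m\Lambda).$$

In the transformed coordinates, the covariance of $\pi$ is at most $\delta^2I$ with $\delta^2=s^2\bar\lambda$. Since $\tau\bar\lambda\le2\mu m$, condition (7) holds. Theorem 3 gives $O(\Lambda^3(K+m))$ rounds, and strong convexity gives $\|\hat w-w^*\|\le D/2$.

The operations of the protocol commute with linear changes of coordinates. It can thus be run in the original coordinates, where $W$ and $p_0$ do not involve the eigenvectors of $H$. A gradient error of $e_1\sqrt\mu$ in these coordinates meets the tolerance.

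*Lower bound.* Take $w_0=0$ and use the coordinates $H^{1/2}w$. The ball of radius $D$ becomes an ellipsoid with $b_m=D\sqrt{\lambda_m}$. For $L=\nu=1$ and $\varepsilon=\mu D^2$, we have $\mathcal N(\varepsilon/K)=m_K$.

The hard losses of Appendices C and D are nonnegative and have a common zero in this ball. Add the known term $\frac\mu2\|w\|^2$ to each of them. This gives the PS no new information. The new minimum is at most $\mu D^2/2$, so the new minimizer has norm at most $D$.

With fewer than $c\,m_K-K$ rounds, the loss at the output exceeds $\mu D^2$, in expectation in the randomized case. The gap therefore exceeds $\mu D^2/2$.
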